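# Safe and Stable Control via Almost Lyapunov Functions with Optimal Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned certificates are widely used to guide sampling-based controllers. However, their dissipation condition is usually known only outside a set of small volume $\epsilon$. For Lyapunov-guided diffusion in dimension $n$, Cheng, Tang and Yang state exponential decay up to a buffer of order $\epsilon^{1/n}$. In this work, we show that the optimal buffer has order $\epsilon^{2/(n+k)}$. Here $k\le n-1$ for every system, and $k\le m$ for control-affine systems with $m$ inputs. The bound holds almost surely for a sampling policy with an acceptance test, at every rate below the nominal one, and no policy has a better exponent. With a bounded overshoot, it extends to nonsmooth semiconcave certificates. Additionally, for any fixed plant and any class of certificates with bounded third derivatives, we show that the buffer vanishes once $\epsilon$ is below a positive threshold.

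## 1 Introduction

A controller for a robot or an aircraft must avoid unsafe states (*safety*) and approach its goal (*stability*). A control Lyapunov barrier function (CLBF) $V$ certifies both if at every state some input decreases $V$ at a rate $\lambda$. When $V$ is learned from data, this is known only outside a set of volume $\epsilon$. The guarantee then stops at a residual level of $V$, called the *buffer*.

**Almost Lyapunov Theory.** Such certificates were introduced for autonomous systems in [2]. Liu, Liberzon and Zharnitsky [3] obtain the ultimate level $c_1+O(\epsilon^{1/n})$ when the vector field does not vanish on $\{c_1\le V\le c_2\}$ and the violation is mild. They bound only the volume of each component of the violation set, a setting we do not address. The extension [4] treats stability uniformly over inputs.

**Learned Certificates.** Boffi et al. [5] obtain a buffer of order $\epsilon^{1/n}$ for incrementally stable systems. The main theorem of Cheng, Tang and Yang [1, Theorem 3.1] concerns general control systems, with dissipation tested for the best input. It states that, for some $\lambda_1<\lambda$,
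$$V(x_t)\le e^{-\lambda_1t}V(x_0)+M\epsilon^{1/n}.\tag{1}$$
The best bound we know is due to Koochakzadeh and Makin [6, Proposition 18]. For a control-affine system under a Lipschitz feedback vanishing at the goal, they obtain an exceptional radius of order $\epsilon^{1/n}$, hence a buffer of order $\epsilon^{2/n}$. There $\epsilon$ is a population loss. Their argument uses a residual that vanishes quadratically at the goal, which the minimized residual of [1] need not do.

**Contribution.** We determine the optimal buffer under the dissipation hypothesis of [1].

1. We replace $1/n$ in (1) by $2/(n+k)\ge 2/(2n-1)$, for every $\lambda_1<\lambda$ and with no condition on the shape of the violation set. We also cover nonsmooth certificates (Theorem 3.1). A fixed Lipschitz feedback is the case $k=0$.
2. For a fixed plant we remove the buffer altogether below a threshold, which goes past the order $\epsilon^{2/n}$ as well (Theorem 3.2).
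3. We prove a matching lower bound against all policies. We also show that if constants may depend only on bounds for two derivatives of $V$, then beating $\epsilon^{1/n}$ requires plans along which $V$ temporarily rises (Theorem 3.3).

**Related Work.** Our main estimate adapts the Aleksandrov–Bakelman–Pucci contact-set method, as in Jensen's lemma [7, Lemma A.3] and [8], to reachable sets. Quadratic penalties were used for stabilization in [9], and semiconcave control Lyapunov functions were constructed in [10]. Requiring decrease only over a time window is a classical idea [11]. Far from the goal, we use the nearby-good-point argument of [1, 5].

**Table 1.** Comparison of guarantees.

| Result | Dissipation tested for | Certificate | Buffer |
|---|---|---|---|
| [5] | fixed closed loop | twice differentiable | $\epsilon^{1/n}$ |
| [1] | best input | smooth | $\epsilon^{1/n}$ |
| [6] | fixed Lipschitz feedback | Lipschitz Hessian | $\epsilon^{2/n}$ |
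| Theorem 3.1 | best input | semiconcave | $\epsilon^{2/(n+k)}$, optimal |
| Theorem 3.2 | best input, fixed plant | equicontinuous Hessians | $0$ |

## 2 Preliminary

Consider $\dot x=f(x,u)$ with inputs in a compact set $\mathcal U\subset\mathbb R^m$. The state region $\mathcal X\subset\mathbb R^n$ is compact and the goal is $0$. Write $\mathcal L_fV(x,u)=\nabla V(x)\cdot f(x,u)$.

**Regularity Assumptions.** Throughout, for positive constants $B,L,K,\mu$ and $0<c<\bar c$:

- **(R1)** $f$ is continuous on $\mathbb R^n\times\mathcal U$, $|f|\le B$, and $|f(x,u)-f(y,u)|\le L|x-y|$.
- **(R2)** $V(0)=0$, $V(x)\ge\mu|x|^2$, and $V-K|\cdot|^2$ is concave on $\mathbb R^n$.
- **(R3)** The safe set is $\mathcal X_s=\{V\le c\}$, and $\{V\le\bar c\}\subset\mathcal X$.

We call $V$ *smooth* if also $V\in C^2$ and $\|\nabla^2V\|\le2K$. Then $\nabla^2V(0)\succeq2\mu I$, so there is a radius $\rho_0>0$ with $\nabla^2V\succeq\mu I$ on the ball $\mathbb B(0,\rho_0)$.

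**Definition 2.1 (Almost CLBF).** Let $\lambda>0$. The function $V$ is an *$\epsilon$-almost CLBF* if there is a measurable set $\Omega$ with $\mathrm{Vol}(\Omega)\le\epsilon$ such that
$$\min_{u\in\mathcal U}\mathcal L_fV(x,u)\le-\lambda V(x)$$
at every $x\in\mathcal X\setminus\Omega$ where $V$ is differentiable.

**Definition 2.2 (Input Rank).** The *input rank* is
$$k=\min\{n-1,\ \dim\operatorname{aff}f(0,\mathcal U)\},$$
where $\operatorname{aff}$ denotes the affine hull. For control-affine dynamics, $k\le m$.

**Remark 2.3.** The quadratic lower bound and a Hessian bound are also used in the proof in [1, Appendix C.2]. Condition (R2) further allows minima of finitely many smooth certificates. If smooth $f$ and $V$ are given only near $\mathcal X$, with $V>c$ on $\partial\mathcal X$, a cutoff outside $\mathcal X$ extends them to $\mathbb R^n$.

**Problem Definition.** Fix any $\lambda_1\in(0,\lambda)$ and put
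$$\delta=\lambda-\lambda_1,\qquad\lambda_2=\lambda-\delta/2,\qquad\tau=\delta/(32\lambda^2).$$
We seek the smallest buffer that can be reached safely at rate $\lambda_1$. Unless stated otherwise, *constants* depend only on $n,B,L,K,\mu,c,\bar c,\lambda,\lambda_1$. They never depend on $\epsilon$.

**Challenges in Pointwise Arguments.** Near the goal, the minimizing input is generally neither small nor continuous, and the minimized residual can have slope of order one. A Lipschitz estimate therefore turns a violation at level $v$ into a violating ball of volume only about $v^n$. This is the origin of (1). Moreover, $V$ may have spurious local minima, at which greedy control stalls. This leads to our question:

> *How much volume must the violation set have in order to stop every plan from making progress?*

## 3 Method

We first specify the sampling policy and then state its guarantees.

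### 3.1 Probabilistic Formulation and Diffusion Sampling

The policy has a buffer $b$, an overshoot factor $\Lambda\ge1$, a step $h$ and a horizon $T$. At a state $x$, set $v(x)=\max\{V(x),b\}$. A *plan* $u_{1:T}\in\mathcal U^T$ holds each input for time $h$ and generates a path $x_t$ from $x$. It is *admissible* if, for some $1\le j\le T$,
$$V(x_{jh})\le e^{-\lambda_1jh}v(x),\qquad V(x_t)\le\min\{\Lambda e^{-\lambda_1t}v(x),\,c\}\quad(0\le t\le jh).\tag{2}$$

**Control Trajectory Sampling.** Draw independent plans from a Markov kernel $\pi(\cdot\mid x)$ until one is admissible. Execute it up to the least $j$ satisfying (2), and then replan.

We require only that $\pi(\cdot\mid x)$ has full support on $\mathcal U^T$. For a convex body $\mathcal U$, one example is the soft Gibbs law $p_{\rm stable}\,p_{\rm cost}$ of [1]. Another is any reverse diffusion whose output receives nondegenerate Gaussian noise and is projected onto $\mathcal U^T$.

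**Role of the Acceptance Test.** The test (2) is our addition to the sampler of [1]. That paper instead models sampling error by Itô noise, under which a deterministic envelope need not hold almost surely. For example, take $dx=-x\,dt+\gamma_2x\,dW$, $V=x^2$ and $\lambda=1$. There is no violation set, yet for $x_0\ne0$ and $t>0$ the variable $V(x_t)$ is log-normal and hence unbounded. Proposition 3.4 gives a guarantee without the test.

### 3.2 Theoretical Results

**Theorem 3.1 (Safety and Stability with the Optimal Buffer).** There are constants $M,\epsilon_0,h_0>0$ with the following property. Let $V$ be an $\epsilon$-almost CLBF with $0<\epsilon\le\epsilon_0$. Take $b=M\epsilon^{2/(n+k)}$ and $0<h\le h_0b$, and assume one of the following.

- **(a)** $V$ is smooth, $\Lambda=1$, $T\ge1$ and $x_0\in\mathcal X_s$. In this case only, the constants also depend on $\rho_0$.
- **(b)** $V$ is smooth, $\Lambda=10K/\mu$, $Th\ge\tau$ and $x_0\in\mathcal X_s$.
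- **(c)** $V$ need not be smooth, $\Lambda=10K/\mu$, $Th\ge\tau$ and $V(x_0)\le c-M\epsilon^{1/n}$.

Then, almost surely, every sampling round ends, and for all $t\ge0$ we have $x_t\in\mathcal X_s$ and
$$V(x_t)\le\Lambda\max\Big\{e^{-\lambda_1t}V(x_0),\ M\epsilon^{\frac{2}{n+k}}\Big\}.\tag{3}$$

Case (a) gives (1) with the larger exponent. These constants are uniform over plants. In a learning problem the plant is fixed and only the certificate varies, and then more is true.

**Theorem 3.2 (Vanishing Buffer).** Fix $f$. Let $\mathcal V$ be a family of smooth certificates with common constants and equicontinuous Hessians. There is $\epsilon_*>0$, depending also on $f$ and $\mathcal V$, such that every $\epsilon_*$-almost CLBF $V\in\mathcal V$ satisfies
$$\min_u\mathcal L_fV(x,u)<-\lambda_2V(x)\qquad\text{for all }x\in\mathcal X_s\setminus\{0\}.$$
Run the policy from $x_0\in\mathcal X_s$ with $b=0$, $\Lambda=1$, and step $h=h_0V(x)$ at each replanning state $x$. Almost surely, $V(x_t)\le e^{-\lambda_1t}V(x_0)$ holds for all time or until the goal is reached.

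**Theorem 3.3 (Optimality).** Let $n\ge1$ and $0\le k\le n-1$. There are $a>0$ and two families of smooth $\epsilon$-almost CLBFs, with $\epsilon\to0$ and fixed regularity constants, with the following properties.

- **(a)** In the first, $V=|x|^2$ and the system is control-affine with $k$ inputs and input rank $k$. From some $x_0\in\mathcal X_s$, every control gives $V(x_t)\ge a\epsilon^{2/(n+k)}$ for all $t$. The case $k=n-1$ also occurs with a single non-affine input.
- **(b)** In the second, the system is $\dot x=u$. From some $x_0\in\mathcal X_s$, any path satisfying $V(x_t)\le e^{-\lambda_1t}V(x_0)+b$ for all $t$ has $b\ge a\epsilon^{1/n}$.

Part (a) shows that the exponent in (3) is optimal. Part (b) shows that the overshoot and the dependence on $\rho_0$ cannot both be removed.

**Proposition 3.4 (Soft Guidance).** In Theorem 3.1(a), let $T=1$, let $\mathcal U$ be a convex body, and let $f$ be uniformly Lipschitz in $u$. For a bounded cost $q$, take
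$$\pi(du\mid x)\propto\exp\Big(-\tfrac1\gamma q(x,u)-\tfrac1{\gamma_2}\big([\mathcal L_fV(x,u)+\lambda V(x)]^+\big)^2\Big)\,du .$$
At every $x\in\mathcal X_s$, a proposal is rejected with probability at most
$$\alpha=Cb^{-m}\exp\big(-3\delta^2b^2/(64\gamma_2)\big).$$
Here $C$ also depends on $\mathcal U$, $\|q\|_\infty/\gamma$ and the Lipschitz constant in $u$. Consequently, without any acceptance test, safety and (3) hold for $J$ steps with probability at least $1-J\alpha$.

**Connection to Convex Geometry.** The exponent comes from the compact convex set
$$P_r=\{p\in\mathbb R^n:\ |p|\le r,\ \ p\cdot f(0,u)\ge-r^2\ \text{ for all }u\in\mathcal U\}.$$
It consists of the gradients against which no input acts strongly at level $r^2$. If no plan makes progress from that level, we show that a Lipschitz map sends part of $\Omega$ onto a fixed multiple of $P_r$. In that situation $P_r$ has $n-k$ widths of order $r$, and its other $k$ widths are at least of order $r^2$. Hence $r^{n+k}\lesssim\epsilon$. The upper bounds are proved in Appendix C.

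## 4 Examples

### 4.1 Comparison of Exponents

Table 2 evaluates the exponents at the dimensions of the tasks in [1]. It is a dimension count and makes no claim about the networks trained there.

**Table 2.** Buffer exponents (larger is better).

| | Pendulum | Segway | Car (Kin.) | Car (Slip) | Lander | 2D Quad | 3D Quad | F-16 |
|---|---|---|---|---|---|---|---|---|
| $n$ | 2 | 4 | 5 | 7 | 6 | 6 | 9 | 16 |
| $k\le$ | 1 | 1 | 2 | 2 | 3 | 2 | 4 | 15 |
| [1] | 1/2 | 1/4 | 1/5 | 1/7 | 1/6 | 1/6 | 1/9 | 1/16 |
| Theorem 3.1 | 2/3 | 2/5 | 2/7 | 2/9 | 2/9 | 1/4 | 2/13 | 2/31 |

### 4.2 Optimality Analysis

We address three questions, and the first two answers prove Theorem 3.3. Take $\mathcal X=\mathbb B(0,2)$, $c=1$ and $\bar c=4$, and let $r>0$ be small. Coordinates are written $x^{(i)}$.

**(1) Can any policy achieve a better exponent?** No. Let $V=|x|^2$, $\mathcal U=[-1,1]^k$ and $w(u)=(0,u_1,\dots,u_k,0,\dots,0)$. Choose smooth, compactly supported functions $\chi,\varphi$ with values in $[0,1]$, such that $\chi=1$ on $\mathcal X$, $\operatorname{supp}\varphi\subset[1/2,2]$ and $\varphi(1)=1$. Define
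$$f_r(x,u)=w(u)-\lambda\chi(x)x+(\lambda+1)\,r\,\varphi(x^{(1)}/r)\,e_1 .$$
Then $B$ and $L$ can be chosen independently of $r$. On $\mathcal X$,
$$\min_u\mathcal L_{f_r}V+\lambda V\le-2\sum_{i=2}^{k+1}|x^{(i)}|-\lambda|x|^2+4(\lambda+1)r^2 .$$
The right side is negative outside a convex set of volume at most $\epsilon:=Cr^{n+k}$.

On the hyperplane $x^{(1)}=r$, every input gives $\dot x^{(1)}\ge r>0$. Every path from $re_1$ therefore stays in $\{x^{(1)}\ge r\}$, where $V\ge r^2=(\epsilon/C)^{2/(n+k)}$.

For one non-affine input, let $w:[0,1]\to\{0\}\times\mathbb R^{n-1}$ be a smooth curve through $0,\pm e_2,\dots,\pm e_n$. The same estimate holds with the sum replaced by $\max_{i\ge2}|x^{(i)}|$, which gives $\epsilon=Cr^{2n-1}$.

**(2) Does planning beat monotone descent?** Yes. Choose a smooth function $\psi(s)\ge s^2$, equal to $s^2$ outside $[1,3]$, with exactly three critical points $0<s_1<s_2$, all nondegenerate. Then $s_2$ is a strict local minimum. Let
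$$V_r(x)=r^2\psi(x^{(1)}/r)+\sum_{i\ge2}(x^{(i)})^2,\qquad\dot x=u,\quad|u|\le B.$$
The Hessians of $V_r$ are uniformly bounded.

Let $d(x)$ be the distance to the three critical points of $V_r$. By scaling, $|\nabla V_r|\ge a_1d$ and $V_r\le C(r^2+d^2)$, with $a_1,C>0$ independent of $r$. Fix $B=(2\lambda C+1)/a_1$. Since $d\le2$ on $\mathcal X$,
$$\min_u\mathcal L_fV_r+\lambda V_r\le-d+\lambda Cr^2 .$$
So we may take $\epsilon=C'r^{2n}$.

Start at $x_0=rs_2e_1$. By scaling, there is a ball about $x_0$ on which $V_r\ge V_r(x_0)=\psi(s_2)r^2$, and on whose boundary $V_r\ge V_r(x_0)+a_2r^2$, with $a_2>0$ fixed. A path that leaves this ball forces $b\ge a_2r^2$. A path that stays forces $b\ge\psi(s_2)r^2$. In both cases $b\ge a\epsilon^{1/n}$. By contrast, Theorem 3.1(b) reaches the level $O(\epsilon^{2/(2n-1)})$.

**(3) Can semiconcavity be replaced by local Lipschitz continuity?** No. Take $\dot x^{(1)}=0$, $\dot x^{(2)}=u\in[-B,B]$ and $V=(|x^{(1)}|+|x^{(2)}|)^2$. Off the axes, $\min_u\mathcal L_fV=-2B\sqrt V\le-\lambda V$ on $\mathcal X$ when $B$ is large. The violation set is null, but $x^{(1)}$ never changes.

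## 5 Conclusion

We showed that a violation set of volume $\epsilon$ costs a buffer of order exactly $\epsilon^{2/(n+k)}$ in the worst case. For a fixed plant and a regular class of certificates, it costs no buffer below a threshold. Three limitations remain. The threshold $\epsilon_*$ comes from compactness and is not explicit. We bound the sampling effort only in the setting of Proposition 3.4. The dynamics are assumed known and free of process noise.

## A Notation

| Notation | Meaning |
|---|---|
| $\Phi^u_t$ | flow under the constant input $u$ |
| $\mathbb B(x,\rho)$, $\omega_n$ | closed ball, volume of the unit ball |
| $C$, $a$ | large and small positive constants, which may change between lines |
| $A_0$ | the constant $1+(\lambda+L+2/\tau)/\sqrt\mu$ |

## B Preliminaries

By (R2), at each $x$ there is a vector $g$ with
$$V(y)\le V(x)+g\cdot(y-x)+K|y-x|^2\qquad\text{for all }y.\tag{4}$$
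The function $V$ is differentiable almost everywhere, and $g=\nabla V(x)$ at such points. If a smooth function touches $V$ from below at $x$, then (4) shows that $V$ is differentiable at $x$.

Taking $y=x-g/(2K)$ and using $V\ge0$ gives $|g|\le2\sqrt{KV(x)}$. Substituting this into (4) yields
$$\big|\sqrt{V(y)}-\sqrt{V(x)}\big|\le\sqrt K\,|y-x|.\tag{5}$$
In particular, $V(x)\le K|x|^2$ and $K\ge\mu$.

By (R1),
$$|\Phi^u_tx-\Phi^u_ty|\le e^{Lt}|x-y|,\qquad|\Phi_t^ux-x|\le Bt,\qquad|\Phi^u_tx-x-tf(x,u)|\le\tfrac12LBt^2.\tag{6}$$
Hence, at a point of differentiability with $V(x)\le\bar c$,
$$V(\Phi^u_tx)\le V(x)+t\,\mathcal L_fV(x,u)+Ct^2.\tag{7}$$
With $h_1=\delta/(2C)$, this gives
$$\mathcal L_fV(x,u)<-\lambda_2V(x),\quad0\le t\le h_1V(x)\quad\Longrightarrow\quad V(\Phi_t^ux)\le e^{-\lambda_1t}V(x).\tag{8}$$

The following lemma is standard (compare [7, 8]), and we include its proof.

**Lemma B.1 (Contact Set).** Let $G\ge\mu|\cdot|^2$ with $G-\kappa|\cdot|^2$ concave, and let $P\subset\mathbb R^n$ be compact. Let $\Gamma$ be the set of points that minimize $y\mapsto G(y)-p\cdot y$ for some $p\in P$. Then $\Gamma$ is compact and $\mathrm{Vol}(P)\le(2\kappa)^n\,\mathrm{Vol}(\Gamma)$.

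*Proof.* Continuity and quadratic growth give compactness of $\Gamma$ and a minimizer for each $p$. If $y$ is a minimizer for $p$, then the vector in the analogue of (4) must equal $p$. Thus
$$0\le G(w)-G(y)-p\cdot(w-y)\le\kappa|w-y|^2\qquad\text{for all }w.$$
Let $(y',p')$ be another such pair. At $w=y+(p'-p)/(2\kappa)$, combine the lower bound for $(y',p')$ with the upper bound for $(y,p)$ to get
$$G(y')-G(y)+p'\cdot(y-y')\le-|p-p'|^2/(4\kappa).$$
Adding the symmetric inequality gives $|p-p'|\le2\kappa|y-y'|$. So $y\mapsto p$ is a well-defined $2\kappa$-Lipschitz map from $\Gamma$ onto $P$. ∎

Call a scale $r$ *obstructed* if some unit vector $\nu$ satisfies $\nu\cdot f(0,u)\ge-A_0r$ for all $u$.

**Lemma B.2 (Volume of $P_r$).** If $0<r\le\sqrt c$ is obstructed, then $\mathrm{Vol}(P_r)\ge ar^{n+k}$.

*Proof.* The convex set $P_r$ contains the point $r\nu/A_0$ and the ball $\mathbb B(0,s)$, where $s=r^2\min\{1/B,1/\sqrt c\}$.

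If $k=n-1$, it contains the cone with apex $r\nu/A_0$ and base $\mathbb B(0,s)\cap\nu^\perp$. This cone has volume at least $ar^{2n-1}$.

If $k<n-1$, then $f(0,\mathcal U)\subset w_0+E$ for a subspace $E$ of dimension $k$. The set $P_r$ contains both $\mathbb B(0,s)\cap E$ and $\{p\in E^\perp:|p|\le r,\ p\cdot w_0\ge0\}$. By convexity it contains their Minkowski sum scaled by $1/2$, whose volume is at least $ar^{2k}r^{n-k}$. ∎

## C Theoretical Guarantees

Appendix C.1 constructs plans that make progress. Appendix C.2 uses them to prove the closed-loop guarantees.

### C.1 Descent Analysis of Almost CLBFs

In this subsection $V$ is an $\epsilon$-almost CLBF with $\epsilon>0$.

**Lemma C.1 (Trajectory-Level Descent).** There are constants $M_1,h_0>0$ with the following property. Suppose that
$$M_1\epsilon^{2/(n+k)}\le v\le c,\qquad V(x)\le v,\qquad0<h\le h_0v.$$
Then some plan from $x$, of length $1\le j\le\lceil\tau/h\rceil$, satisfies
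$$V(x_{jh})<e^{-\lambda_1jh}v,\qquad V(x_t)<\tfrac{10K}{\mu}e^{-\lambda_1t}v\quad(0\le t\le jh).$$

*Proof.* Put $r=\sqrt v$ and $N=\lceil\tau/h\rceil$, and write $\Phi^u=\Phi^u_h$. Fix a constant $\eta\in(0,1/7]$ with
$$14\eta<\delta\tau,\qquad6\lambda\sqrt\eta\le\delta/8,\qquad\eta(\sqrt\mu+2L)\le\delta/10,\qquad(1+\eta)^2c\le\bar c.\tag{9}$$
For small $h_0$ we have $h\le\tau$ and $\sqrt KBh\le\eta r$. Then $\tau\le Nh\le2\tau$, and $e^{-\lambda_1t}\ge15/16$ on $[0,2\tau]$.

It suffices to find a plan that satisfies the first inequality and has $V\le4(K/\mu)v$ at its grid times. Indeed, (5) and (6) then give $V(x_t)\le9(K/\mu)v$ throughout, which implies the second inequality.

**Step 1. Unobstructed scales.** Suppose $r$ is not obstructed, and let $r/(2\sqrt K)\le|z|\le r/\sqrt\mu$. Some input satisfies $z\cdot f(0,u)<-A_0r|z|$. By (R1), it satisfies $z\cdot f(z,u)\le-2\sigma|z|$, where $\sigma=r/(\tau\sqrt\mu)$. By (6),
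$$|\Phi^uz|^2\le|z|^2-4h\sigma|z|+Ch^2\le|z|^2-2h\sigma|z|.$$
The last inequality holds for small $h_0$ because $\sigma|z|\ge av$. Thus $|\Phi^uz|\le|z|-h\sigma$.

We have $|x|\le r/\sqrt\mu\le Nh\sigma$. So within $N$ steps we reach $|z|<r/(2\sqrt K)$, where $V<v/4$. All grid states have $V\le(K/\mu)v$. If $x$ already lies in this small ball, one arbitrary step gives $V\le(1/2+\eta)^2v<v/2$. In either case the plan has the required properties.

**Step 2. Penalizing the reachable sets.** Now let $r$ be obstructed. Define compact, possibly empty, sets
$$\mathcal R_0=\{x\},\qquad\mathcal R_{j+1}=\{\Phi^uz:z\in\mathcal R_j,\ u\in\mathcal U\}\cap\{V\le4v\}.$$
Suppose the lemma fails. Then
$$V(z)\ge(1-\lambda_1jh)v\qquad(z\in\mathcal R_j,\ 1\le j\le N).\tag{10}$$
For $0\le j\le N$, put $\beta_j=(K/\eta)e^{2L(2\tau-jh)}\ge K/\eta$. Define
$$G(y)=V(y)+\min_{0\le j\le N,\ z\in\mathcal R_j}\big\{\lambda_2vjh+\beta_j|y-z|^2\big\}.$$
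This function satisfies the hypotheses of Lemma B.1 with the constant $\kappa=K+\beta_0$.

Fix $p\in\eta\sqrt\mu\,P_r$. Let $y$ minimize $G(y)-p\cdot y$, and let $(j,z)$ attain the minimum that defines $G(y)$. We will show that $y\in\Omega$.

**Step 3. Locating the minimizer.** Since $G(x)\le v$ and $V\ge\mu|\cdot|^2$,
$$V(y)\le G(y)\le v+p\cdot(y-x)\le r^2+\eta r\big(\sqrt{V(y)}+r\big).$$
Hence $\sqrt{V(y)}\le(1+\eta)r$ and $G(y)\le(1+\eta)^2v$. In particular, $y\in\mathcal X$ and $|y|\le2r/\sqrt\mu$. By (5),
$$V(z)\le(1+\eta)\Big(V(y)+\tfrac K\eta|y-z|^2\Big)\le(1+\eta)\big(G(y)-\lambda_2vjh\big)\le(1+7\eta-\lambda_2jh)v.$$
If $j=N$, this and (10) give $\delta\tau/2\le7\eta$, contrary to (9). So $j<N$. Also $V(z)\le2v$, so (5) gives $\Phi^uz\in\mathcal R_{j+1}$ for every $u$.

By (10), $\sqrt{V(\Phi^uz)}\ge(1-2\lambda\tau)r$. Moreover,
$$\sqrt K|\Phi^uz-z|\le\eta r,\qquad\sqrt K|y-z|\le\sqrt{\eta G(y)}\le2\sqrt\eta\,r.$$
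Thus (5) gives $\sqrt{V(y)}\ge(1-2\lambda\tau-3\sqrt\eta)r>0$. Squaring, and using $4\lambda^2\tau=\delta/8$ and (9), we obtain
$$\lambda V(y)\ge(\lambda-\delta/4)v.\tag{11}$$

**Step 4. The minimizer violates dissipation.** The function $w\mapsto V(w)+\beta_j|w-z|^2-p\cdot w$ is minimal at $y$. So $V$ is differentiable at $y$.

Fix any $u$, and use the pair $(j+1,\Phi^uz)$ in the definition of $G(\Phi^uy)$. By (6), $\beta_{j+1}|\Phi^uy-\Phi^uz|^2\le\beta_j|y-z|^2$. Minimality of $y$ therefore gives
$$p\cdot(\Phi^uy-y)\le G(\Phi^uy)-G(y)\le V(\Phi^uy)-V(y)+\lambda_2vh .$$
Applying (6) and (7) and dividing by $h$, we get
$$\mathcal L_fV(y,u)\ge-\lambda_2v+p\cdot f(y,u)-Ch .$$
By the definition of $P_r$ and (9),
$$p\cdot f(y,u)\ge p\cdot f(0,u)-L|p||y|\ge-\eta(\sqrt\mu+2L)v\ge-\delta v/10.$$
Also $Ch\le\delta v/10$ for small $h_0$. Together with (11), this yields
$$\min_u\mathcal L_fV(y,u)\ge-(\lambda-3\delta/10)v>-\lambda V(y).$$
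Hence $y\in\Omega$.

**Step 5. Counting volume.** The contact set of $G$ for $P=\eta\sqrt\mu\,P_r$ lies in $\Omega$. Lemmas B.1 and B.2 give
$$a(\eta\sqrt\mu)^n\,v^{(n+k)/2}\le(2\kappa)^n\epsilon .$$
This is false when $M_1$ is a sufficiently large constant. ∎

**Lemma C.2 (Descent Far from the Goal).** Let $\epsilon$ be smaller than a suitable constant, and let $x\in\mathcal X_s$.

1. If $V$ is smooth, then $\min_u\mathcal L_fV(x,u)\le-\lambda V(x)+C\epsilon^{1/n}$.
2. Suppose $V(x)\ge\ell>0$, and $\epsilon,h$ are small also in terms of $\ell$. Then some constant input and some $j\ge1$ with $jh\le\tau$ satisfy $V(x_{jh})<e^{-\lambda_1jh}V(x)$, and $V(x_t)\le V(x)+C\epsilon^{1/n}$ on $[0,jh]$.

*Proof.* Put $\rho=(2\epsilon/\omega_n)^{1/n}$. By (5), the ball $\mathbb B(x,\rho)$ lies in $\{V\le\bar c\}$. It has volume $2\epsilon$, so it contains a point of differentiability $y\notin\Omega$. Choose $u$ with $\mathcal L_fV(y,u)\le-\lambda V(y)$.

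If $V$ is smooth, then $\mathcal L_fV(\cdot,u)+\lambda V$ is $C$-Lipschitz on this ball. This proves part 1.

For part 2, let $x_t=\Phi^u_tx$ and $t\le\tau$. By (R1) and (6), $|x_t-y-tf(y,u)|\le C(\rho+t^2)$. Applying (4) at $y$ and then (5) gives
$$V(x_t)\le(1-\lambda t)V(x)+C_1(\rho+t^2).$$
For $t\le t_1:=\min\{\tau,\delta\ell/(2C_1)\}$, the right side is at most $(1-\lambda_2t)V(x)+C_1\rho$. Assume $h\le t_1/2$ and $C_1\rho<\delta t_1\ell/4$, and choose $jh\in[t_1/2,t_1]$. Then $V(x_{jh})<(1-\lambda_1jh)V(x)\le e^{-\lambda_1jh}V(x)$. ∎

**Lemma C.3 (Pointwise Descent).** Let $V$ be smooth and put $\lambda_3=\lambda-\delta/8$. There are constants $M_2,\epsilon_0$, depending also on $\rho_0$, such that for $\epsilon\le\epsilon_0$,
$$M_2\epsilon^{2/(n+k)}\le V(x)\le c\quad\Longrightarrow\quad\min_u\mathcal L_fV(x,u)<-\lambda_3V(x).$$

*Proof.* Write $V(x)=v=r^2$. Lemma C.2(1) covers $v\ge\mu\rho_0^2/4$. So assume $|x|\le r/\sqrt\mu<\rho_0/2$, and suppose that $\mathcal L_fV(x,u)\ge-\lambda_3v$ for all $u$.

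Let $g=\nabla V(x)$. Convexity on $\mathbb B(0,\rho_0)$ gives $g\cdot x\ge v$, so $|g|\ge\sqrt\mu\,r$. Hence
$$(g/|g|)\cdot f(0,u)\ge-(\lambda+L)r/\sqrt\mu\qquad\text{for all }u,$$
and $r$ is obstructed.

Let $0<\theta\le\sqrt\mu/3$ and $p\in\theta P_r$. The ball $D=\mathbb B(x,3\theta r/\mu)$ lies in $\mathbb B(0,\rho_0)$. For $y\in D$,
$$V(y)-V(x)-(g+p)\cdot(y-x)\ge\tfrac\mu2|y-x|^2-\theta r|y-x|.$$
The left side vanishes at $x$ and is positive on $\partial D$. It therefore has an interior minimizer $y$, at which $\nabla V(y)=g+p$.

For any $y\in D$ with $\nabla V(y)=g+p$ and any $u$, the bound $|g|\le2\sqrt Kr$ gives
$$\mathcal L_fV(y,u)\ge-\lambda_3v-L|g||y-x|-\theta v-L|p||y|\ge-(\lambda_3+C\theta)v .$$
By (5), $|V(y)-v|\le C\theta v$. For a small constant $\theta$, it follows that $y\in\mathcal X$ and $y\in\Omega$.

Thus the $2K$-Lipschitz map $\nabla V$ sends a compact subset of $\Omega$ onto $g+\theta P_r$. Lemma B.2 gives $a\theta^nr^{n+k}\le(2K)^n\epsilon$, which is false for large $M_2$. ∎

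### C.2 Almost Sure Guarantees

**Proof of Theorem 3.1.** Choose $M$ large and then $\epsilon_0,h_0$ small. Let $S$ be the sublevel set of permitted initial states in the case under consideration. We may assume $b\le c/\Lambda$, $\{V\le b\}\subset S$ and $h_0\le h_1/2$.

**Step 1. Feasibility.** We show that at each $x\in S$, the admissible plans contain a nonempty relatively open subset of $\mathcal U^T$.

In case (a), take $M\ge2M_2$. If $V(x)\le b/2$, then every plan is admissible with $j=1$, because for small $h_0$,
$$\sqrt{V(x_t)}\le\sqrt{b/2}+\sqrt KBh\le e^{-\lambda_1h/2}\sqrt b\qquad(0\le t\le h).$$
If $V(x)>b/2$, the open set $\{u:\mathcal L_fV(x,u)<-\lambda_2V(x)\}$ is nonempty by Lemma C.3. By (8), every plan whose first input lies in this set is admissible.

In cases (b) and (c), take $M\ge M_1$. There are three possibilities.

- If $v(x)\le c/\Lambda$, Lemma C.1 with $v=v(x)$ gives a plan that satisfies (2) strictly.
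- If $v(x)>c/\Lambda$ in case (b), then $v(x)=V(x)$. Lemma C.2(1) and (8) give a nonempty open set of suitable first inputs, as in case (a).
- If $v(x)>c/\Lambda$ in case (c), apply Lemma C.2(2) with $\ell=c/\Lambda$. Its plan satisfies (2) strictly, because $V(x)+C\epsilon^{1/n}<\min\{2V(x),c\}$ when $M>C$ and $\epsilon_0$ is small.

Shorter plans are extended arbitrarily to length $T$. Paths depend continuously on the plan, uniformly on bounded time intervals. Strict inequalities therefore persist for nearby plans.

**Step 2. Iteration.** By full support, a sampling round at any $x\in S$ ends almost surely. By (2), the executed path is safe and ends at a point with $V\le v(x)$, which lies in $S$. There are countably many rounds, so almost surely all of them end.

The replanning times satisfy $t_{i+1}-t_i\ge h$ and hence tend to infinity. By induction on $i$,
$$v(x_{t_i})\le\max\{e^{-\lambda_1t_i}V(x_0),\,b\}.$$
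For $t\in[t_i,t_{i+1}]$, condition (2) gives $V(x_t)\le\Lambda e^{-\lambda_1(t-t_i)}v(x_{t_i})$. This proves (3). ∎

**Proof of Theorem 3.2.** Suppose no threshold exists. Then there are $\epsilon_i$-almost CLBFs $V_i\in\mathcal V$ with $\epsilon_i\to0$, and points $x_i\ne0$ with $V_i(x_i)\le c$, such that
$$\min_u\mathcal L_fV_i(x_i,u)\ge-\lambda_2V_i(x_i).\tag{12}$$
Lemma C.2(1) gives $V_i(x_i)\le C\epsilon_i^{1/n}$, so $x_i\to0$.

By Arzelà–Ascoli, a subsequence of $V_i$ converges in $C^2_{\rm loc}$ to a function $W$. Passing to the limit in Lemma C.2(1) gives $\min_u\mathcal L_fW\le-\lambda W$ on $\{K|x|^2\le c\}$. The matrix $Q=\nabla^2W(0)\succeq2\mu I$ is invertible, so $\nabla W$ has a $C^1$ inverse near $0$.

We compare $V_i$ and $W$ at points where their gradients agree. Convergence in $C^2_{\rm loc}$ gives $\nabla V_i(x_i)=Qx_i+o(|x_i|)$. Hence
$$y_i:=(\nabla W)^{-1}\big(\nabla V_i(x_i)\big)=x_i+o(|x_i|).$$
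Both $W(y_i)$ and $V_i(x_i)$ equal $\tfrac12x_i\cdot Qx_i+o(|x_i|^2)$. Choose $u_i$ with $\mathcal L_fW(y_i,u_i)\le-\lambda W(y_i)$. Since the gradients agree,
$$\mathcal L_fV_i(x_i,u_i)\le-\lambda W(y_i)+L|\nabla V_i(x_i)||x_i-y_i|=-\lambda V_i(x_i)+o(|x_i|^2).$$
As $V_i(x_i)\ge\mu|x_i|^2$, this contradicts (12).

For the policy, take $h_0\le h_1$. By (8), a nonempty open set of plans is admissible at each nonzero safe state. Step 2 above then gives the decay bound up to time $\sup_it_i$, unless the goal is reached earlier. If this supremum is finite, then $h_0V(x_{t_i})\le t_{i+1}-t_i\to0$, so the path reaches the goal at that time. ∎

**Proof of Proposition 3.4.** No proposal is rejected when $V(x)\le b/2$. Otherwise, put $v=V(x)$ and $R(u)=\mathcal L_fV(x,u)+\lambda v$. Lemma C.3 gives an input $u_0$ with $R(u_0)<\delta v/8$.

The function $R$ is $C$-Lipschitz. So for small $a$, we have $R\le\delta v/4$ on the set $u_0+ab(\mathcal U-u_0)\subset\mathcal U$, which has relative volume $(ab)^m$. By (8), a rejected input has $R\ge\delta v/2$. Comparing the Gibbs weights of these two sets bounds the rejection probability by
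$$Cb^{-m}\exp\big(-3\delta^2v^2/(16\gamma_2)\big)\le\alpha.$$
The tested and untested policies agree until the first rejection. A union bound over $J$ steps completes the proof. ∎
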